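# On the Sample Size Needed to Estimate the Law of a Weakly Dependent High-Dimensional Binary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for a $d$-dimensional binary time series with $d\gg n$ usually starts from a sparse model. This manuscript asks how many observations are needed to estimate the entire law of the series when only weak dependence is assumed. The error is a coordinatewise uniform version of Ornstein's distance, and the accuracy is fixed and small.

Suppose that the series is a causal function of independent fair bits, and that the physical dependence measure of each component, summed over the bits, decays geometrically in the lag. If each bit also has a bounded total effect on the cross-section, apart from a common part of bounded strength, then $(\log d)^{1+o(1)}$ observations are necessary and sufficient. No Markov property, linearity or sparsity is required, and any number of series may be unobserved. Without the cross-sectional condition, $O(d\log d)$ observations suffice. No smaller power of $d$ works for all accuracies and dependence constants, even if only $\log_2 d$ bits are common. If one assumes instead independence over time and a known dependency graph of bounded degree, exponentially many observations can be necessary. The estimators are exhaustive searches and are not computationally efficient.

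## 1 Introduction

Binary panels, such as daily advances and declines of stocks or the edges of a dynamic network, often contain more series than dates. Their analysis normally combines two assumptions. A sparse model reduces the number of unknowns, and a weak dependence condition supplies concentration inequalities.

Dai and Zhang (2025) follow this route for the generalized binary vector autoregression (gbVAR) of Jentsch and Reichmann (2022). They assume boundedly many nonzero coefficients per row and the growth condition $(\log n)^2\log d/n\to0$. They describe dependence by the physical dependence measure of Wu (2005), because simple processes can fail to be mixing. The joint law of their innovations is unrestricted and is not estimated.

This manuscript removes the model and keeps only weak dependence. The target is the whole law of the series, including its contemporaneous dependence. We find that the required sample size depends drastically on which notion of weak dependence is used.

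| Assumption | Observations needed |
|---|---|
| Physical dependence summable over shocks and over series, with common shocks of bounded strength | $(\log d)^{1+o(1)}$ |
| The same with $\log_2d$ common shocks, or with no condition across series | between $d^{1-\nu}$ and $Cd\log d$ |
| Independence over time and a certain known dependency graph of bounded degree | $e^{\Theta(d)}$ |

The first two rows assume fair binary shocks and geometric decay in the lag. In the second row, $\nu>0$ is arbitrary, provided the accuracy is small enough and the dependence constant large enough. Thus, under the first assumption, the growth condition that Dai and Zhang use for a sparse coefficient matrix already allows consistent estimation of the entire law. In contrast, the third row shows that even vanishing mixing coefficients do not.

The upper bound rests on a balance between two quantities. A test involving $s$ coordinates has description length of order $s\log d$, while its error probability is $e^{-cns}$. Hence tests of all sizes can be run at once. Large tests are indispensable, since distant laws in our class can agree on every set of fewer than $cd$ series. The lower bounds hide information in the cross-section by means of codes and probabilistically checkable proofs.

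Section 2 reviews related work. Section 3 defines the class of processes, Section 4 gives the estimators, and Section 5 states the main results. Section 6 concludes. All proofs are in the appendices.

**Frequently used notations.** Write $[d]=\{1,\dots,d\}$, assume $d\ge2$, and let $Pf$ be the expectation of $f$ under $P$. For a function of finitely many binary variables, put $\operatorname{osc}(f)=\sum_v\max_x|f(x)-f(x^v)|$, where $x^v$ is $x$ with coordinate $v$ flipped. For a probability vector $w$, put $\|x-y\|_w=\sum_vw_v1\{x_v\ne y_v\}$. Let $T_w(\mu,\mu')$ be the least value of $\mathbb E\|X-X'\|_w$ over couplings of $\mu$ and $\mu'$. By Kantorovich duality, some $[0,1]$-valued $f$ satisfies $|f(x)-f(y)|\le\|x-y\|_w$ and $\mu f-\mu'f=T_w(\mu,\mu')$. We call it a *potential*. The binary entropy in bits is $\operatorname{ent}(\cdot)$.

## 2 Related literature

**High-dimensional time series.** Estimation with $d\gg n$ has been developed for sparse linear and generalized linear autoregressions (Basu and Michailidis, 2015; Hall et al., 2019; Katselis et al., 2019) and for sparse additive ones (Zhou and Raskutti, 2019). Bykhovskaya and Meddahi (2026) give stationarity conditions for general nonlinear binary dynamics. Physical dependence has mainly served to control sample means and covariances (Zhang and Wu, 2017; Zhang, 2021). We perturb one shock at a time, as El Machkouri et al. (2013) do for random fields. Our cross-sectional condition is a nonlinear counterpart of a factor structure with weakly dependent errors (Chudik et al., 2011).

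**Estimation of an entire law.** Ornstein and Weiss (1990) showed that every Bernoulli process on a fixed alphabet can be estimated in the $\bar d$ distance. In high dimensions, logarithmic sample sizes are known for the structure of Markov random fields of bounded order and width (Klivans and Meka, 2017) and of some latent ferromagnetic models (Bresler et al., 2019). Dagan et al. (2021) use concentration within one observation to offset the metric entropy of a family of Ising models, an idea that we also use. Vandermeulen et al. (2024) and Chandrasekaran et al. (2026) obtain nonparametric results under graphical-model assumptions on the observed variables. Chen et al. (2022) point out cryptographic obstacles to learning locally generated laws in transport distance. To our knowledge, the sample size under physical dependence conditions alone has not been determined.

**Tools from other fields.** The upper bound uses the junta theorem of Friedgut (1998) and minimum distance estimation in the manner of Yatracos (1985). Finitely dependent processes need not be block factors (Burton et al., 1993), and Austin et al. (2023) use parity-check codes to construct pathological processes on nonamenable groups. Theorem 3 is in the same spirit. Theorem 2 combines secret sharing (Shamir, 1979), conditional disclosure of secrets (Gertner et al., 2000), local randomized encoding (Applebaum et al., 2006) and proofs of proximity (Ben-Sasson et al., 2006). Our lower bounds use no computational assumption.

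## 3 The class of processes and its statistical properties

Let $\xi_{t,k}$, $t\in\mathbb Z$, $k\in\mathbb N$, be independent fair bits, and put $\xi_t=(\xi_{t,k})_k$. Consider
$$X_{t,i}=h_i(\xi_t,\xi_{t-1},\dots)\in\{0,1\},\qquad i\in[d],\tag{1}$$
with unknown measurable functions $h_i$. Only $X_1,\dots,X_n$ are observed. Let $\delta_{s,k,i}$ be the probability that flipping $\xi_{0,k}$ changes $X_{s,i}$.

**Definition 1.** For $W\ge1$, $\rho\in(0,1)$ and $r\in[0,\infty]$, let $\mathcal P_d(W,\rho,r)$ be the set of laws of processes (1) that satisfy the following conditions.

- **D1.** $\sum_k\delta_{s,k,i}\le W\rho^s$ for all $s\ge0$ and all $i$.
- **D2.** There are $\kappa_k\ge0$ with $\sum_k\kappa_k\le r$ such that $\sum_{s,i}(\delta_{s,k,i}-\kappa_k)_+\le W$ for all $k$.

Here $\kappa_k$ is the effect that shock $k$ may have on all series at once, and $r$ is the total strength of these common effects. In particular, $r$ shocks can be exempted from D2 by taking $\kappa_k=1$. For $r=\infty$, D2 is void. Deleting series preserves both conditions.

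**Proposition 1 (Nonlinear autoregressions with omitted series).** *Let $V_t\in\{0,1\}^{d'}$ be a stationary Markov chain whose coordinates are independent given $V_{t-1}$, with success probabilities $f_i(V_{t-1})$. Put $a_{ij}=\max_x|f_i(x)-f_i(x^j)|$. Suppose that all row sums of $A=(a_{ij})$, and all but $r_0$ column sums, are at most $\rho<1$. Then any $d$ of the coordinates form a process in $\mathcal P_d\big(2/(1-\rho),\rho,2r_0/(1-\rho)\big)$, whatever the value of $d'$.*

For a gbVAR(1) with independent innovation coordinates, $a_{ij}$ is the absolute value of the autoregressive coefficient. Proposition 1 also permits dense rows, interactions of any order and $r_0$ dominant units. The observed process need not be Markov of any order.

**Definition 2.** For stationary laws $P$ and $Q$, put
$$\bar d(P,Q)=\inf\ \max_{i\le d}\ \mathbb P(X_{0,i}\ne X'_{0,i}),$$
where the infimum is over jointly stationary $(X,X')$ with marginal laws $P$ and $Q$. Let $N(\mathcal P,\varepsilon)$ be the least $n$ for which some estimator satisfies $\mathbb P\{\bar d(\widehat P,P)>\varepsilon\}\le1/4$ for every $P\in\mathcal P$.

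Gluing stationary couplings shows that $\bar d$ obeys the triangle inequality. Moreover, every function $f$ of finitely many entries of the process satisfies
$$|Pf-Qf|\le\operatorname{osc}(f)\,\bar d(P,Q).\tag{2}$$

**Definition 3.** A process $Y_{t,i}=g_i(\xi_t,\dots,\xi_{t-m})$ is *$m$-local* if each $g_i$ reads at most $m$ bits. It is *$(m,k_0)$-local* if, in addition, each bit $\xi_{t,k}$ with $k>k_0$ is read by at most $m$ of the variables $Y_{t',i}$. Bits with $k\le k_0$ are called *common*, and the others *private*.

Up to renumbering the shocks, there are finitely many such processes for each $d$.

**Proposition 2 (Local approximation).** *For every $\varepsilon\in(0,1/2)$ there is an integer $m=m(W,\rho,\varepsilon)$ with the following property. If $X$ satisfies D1, then some $m$-local $Y$, built from the same shocks, satisfies $\mathbb P(X_{t,i}\ne Y_{t,i})\le\varepsilon$ for all $i$. If D2 holds with $r<\infty$, then $Y$ is $(m,\lceil mr\rceil)$-local after renumbering the shocks.*

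## 4 Estimation of the law

Fix $\varepsilon\in(0,1/2)$, take $m$ from Proposition 2, and put $\ell=\lceil m/\varepsilon\rceil$ and $I=[\ell]\times[d]$. Cut the sample into $n_1=\lfloor n/(\ell+m)\rfloor$ stretches of length $\ell+m$. The last $\ell$ observations of stretch $j$ form the *window* $Z_j\in\{0,1\}^I$. The windows of an $m$-local process are independent and identically distributed.

Suppose first that $r<\infty$, and put $k_0=\lceil mr\rceil$. The common bits of a stretch form a vector $a\in\mathcal A=\{0,1\}^{k_0(\ell+m)}$. For an $(m,k_0)$-local process $Q$, let $Q_a$ be the law of its window given $a$.

Call a law *simple* if it can be generated from fair bits so that each coordinate reads at most $m$ bits and each bit is read by at most $m$ coordinates. Every marginal of $Q_a$ is simple. Set
$$\theta=\frac{\varepsilon}{2m^2},\quad B=\big\lceil\theta^{-\lceil1/\varepsilon\rceil}\big\rceil,\quad\eta=\frac{\varepsilon}{|\mathcal A|^2},\quad s_1=\Big\lceil\frac{m^2B\log(4/\eta)}{\varepsilon^2}\Big\rceil,\quad s_0=\Big\lceil\frac{2s_1}{\varepsilon}\Big\rceil.$$
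For every $S\subseteq I$ of size $s$, every $u\in[B]^S$ and every ordered pair of simple laws on $\{0,1\}^S$, fix a potential for the weights $u/\sum_vu_v$. Let $\mathcal F_s$ be the set of these potentials.

**Algorithm 1 (Multiscale fit).**

1. Search for an $(m,k_0)$-local process $Q$, imputed common bits $a_j\in\mathcal A$ and corrected windows $y_j\in\{0,1\}^I$, $j\le n_1$, that satisfy three requirements.
   - **F1.** For each $v\in I$, we have $y_{j,v}\ne Z_{j,v}$ for at most $2\varepsilon n_1$ indices $j$.
   - **F2.** For each $S$ with $|S|\le s_0$, the empirical law of $(a_j,y_{j,S})$ is within total variation $\varepsilon$ of the corresponding law under $Q$.
   - **F3.** For each $s>s_1$ and $f\in\mathcal F_s$, we have $n_1^{-1}\sum_j\big(|f(y_j)-Q_{a_j}f|-\varepsilon\big)_+\le\eta$.
2. Output the law $\widehat P$ of any such $Q$. If none exists, output a fixed law.

The second estimator makes no use of D2.

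**Algorithm 2 (Minimum distance).**

1. For each ordered pair of $m$-local processes, choose $w$ to maximize $T_w$ between their window laws, and fix a potential. Let $\mathcal F$ be the set of these potentials.
2. Output the law $\widehat P$ of an $m$-local $Q$ that minimizes $\max_{f\in\mathcal F}|Qf-n_1^{-1}\sum_jf(Z_j)|$.

**Remark 1.** Resampling the observed vectors cannot replace these fits. For independent fair bits, a Hamming ball of radius $d/4$ has probability at most $e^{-d/8}$. Any stationary law whose one-date marginal is supported on $n$ vectors therefore has error at least $(1-ne^{-d/8})/4$.

## 5 Analysis of the estimators

### 5.1 Consistency and simultaneous inference

**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1/2)$. There is $C=C(W,\rho,\varepsilon)$ such that, for all $d$ and $r$ and every $P\in\mathcal P_d(W,\rho,r)$,*
$$\mathbb P\{\bar d(\widehat P,P)\le23\varepsilon\}\ge1-\alpha$$
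*in each of the following cases:*

*(i) $\widehat P$ is given by Algorithm 1 and $n\ge C\{e^{Cr}+(\log n)^2\}\log(d/\alpha)$;*

*(ii) $\widehat P$ is given by Algorithm 2 and $n\ge C\{d+(\log n)^2\}\log(d/\alpha)$.*

For fixed $W$, $\rho$ and $r<\infty$, letting $\varepsilon$ and $\alpha$ decrease slowly gives uniform consistency whenever $(\log n)^2\log d/n\to0$.

**Corollary 1.** *Under the conditions of Theorem 1, the following statements hold together with probability at least $1-\alpha$.*

*(i) The intervals $\widehat Pf\pm23\varepsilon\operatorname{osc}(f)$ cover $Pf$ for all functions $f$ of finitely many entries.*

*(ii) For all $i$, $p$ and $L$, consider the rules $g(X_{t-1},\dots,X_{t-p})\in[0,1]$ with $\operatorname{osc}(g)\le L$. A rule that minimizes the mean squared error for $X_{t,i}$ under $\widehat P$ is within $46(2L+1)\varepsilon$ of the least such error under $P$.*

Both statements follow from (2), since $\operatorname{osc}\{(x_{t,i}-g)^2\}\le2L+1$. The rules in (ii) may depend on all $pd$ lagged variables.

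### 5.2 The price of common shocks

**Theorem 2.** *(i) For all $W,\rho,r$ and $\varepsilon<1/4$, we have $N(\mathcal P_d(W,\rho,r),\varepsilon)>\log_2d-2$.*

*(ii) For every $\nu\in(0,1)$ there are $W_0$, $\varepsilon_0>0$ and $M_0$ such that*
$$N(\mathcal P_d(W,\rho,r),\varepsilon)\ge\min(2^r,d)^{1-\nu}$$
*whenever $W\ge W_0$, $\varepsilon\le\varepsilon_0$ and $\min(r,\log_2d)\ge M_0$. This holds even among processes that are independent over time, in which the common bits are observed and each series reads at most one of them.*

Theorems 1 and 2 determine the sample size on a logarithmic scale for every strength of the common shocks.

**Corollary 2.** *Fix $\rho$, a sufficiently large $W$ and a sufficiently small $\varepsilon$. As $d\to\infty$, uniformly in $r\in[0,\infty]$,*
$$\log N(\mathcal P_d(W,\rho,r),\varepsilon)\asymp\log\log d+\min(r,\log d).$$
*For fixed $r<\infty$, we have $\log_2d-2<N\le C\log d\,(\log\log d)^2$.*

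### 5.3 Mixing is not a substitute

A graph $G$ on $[d]$ is a *dependency graph* of a random vector if any two disjoint sets of coordinates with no edge between them are independent. Let $\mathcal M(G)$ consist of the i.i.d. sequences of binary vectors with dependency graph $G$. All their mixing coefficients vanish across dates and at graph distance two or more.

**Theorem 3.** *There is an absolute constant $\Delta$ such that, for every large $d$, some graph $G$ of maximum degree at most $\Delta$ satisfies*
$$2^{d/5}<N(\mathcal M(G),\varepsilon)\le\lceil2^{d+2}/\varepsilon^2\rceil\qquad\text{for all }\varepsilon\le1/100.$$

**Remark 2.** The hard instances in Theorem 3 are gbVAR processes with zero coefficient matrix and uncorrelated innovation coordinates. So a restriction on the joint law of the innovations, beyond their covariance, is necessary in Theorem 1. The graph is an expander, and the theorem makes no claim about lattices.

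**Remark 3.** The proof of Theorem 3 also gives laws in $\mathcal P_d(6,\rho,0)$, at mutual distance at least $1/20$, under each of which any set of fewer than $cd$ series consists of independent fair bits. The population moments of small groups of series, including all autocovariances, therefore do not identify the law in Theorem 1.

## 6 Conclusion

Under D1 and D2 with bounded common strength, the law of a binary time series can be estimated from a nearly logarithmic number of observations without specifying a model. The cost grows exponentially with the strength of the common shocks until it becomes polynomial in $d$. A dependency graph of bounded degree gives no comparable guarantee.

Our results concern the dependence on $d$ and $r$ at fixed accuracy. The constant in Theorem 1 grows very rapidly as $\varepsilon$ decreases, and the algorithms need upper bounds on $W$, $\rho$ and $r$. We therefore report no numerical study, and the intervals of Corollary 1 do not compete with root-$n$ intervals in a correctly specified model. The optimal dependence on $\varepsilon$ is left open.

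## Appendix A. Proofs in Section 3

### A.1 Proof of Proposition 1

Write $V_{t,i}=1\{U_{t,i}\le f_i(V_{t-1})\}$ with independent uniform variables, and use their binary digits as shocks. For two runs with the same uniforms, the vector $e_t$ of disagreement probabilities satisfies $e_t\le Ae_{t-1}$. Runs started in the remote past therefore converge to the unique stationary solution, which has the form (1).

Flipping digit $b$ of $U_{0,j}$ changes $V_{0,j}$ with probability at most $2^{1-b}$. Hence $\delta_{s,(j,b),i}\le2^{1-b}(A^s)_{ij}$, which gives D1.

Write $A=A_0+A_1$, where $A_0$ contains the exceptional columns, indexed by $J_0$. The identity $A^s=A_1^s+\sum_{u<s}A^{s-1-u}A_0A_1^u$ gives
$$(A^s)_{ij}\le(A_1^s)_{ij}+c_j,\qquad c_j=\sum_{u\ge0}\sum_{l\in J_0}(A^u)_{lj}.$$
Here $\sum_jc_j\le r_0/(1-\rho)$ and $\sum_{s,i}(A_1^s)_{ij}\le1/(1-\rho)$. Taking $\kappa_{(j,b)}=2^{1-b}c_j$ proves D2. ∎

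### A.2 Proof of Proposition 2

We recall Friedgut's argument, because we need to know which bits it retains. Put $W_1=W/(1-\rho)$, and expand $F=2h_i-1$ in the Walsh basis. Let $\mathrm{Inf}_z$ be the probability that flipping bit $z$ changes $F$. By D1, $\sum_z\mathrm{Inf}_z\le W_1$. For every integer $q\ge1$,
$$\sum_{|S|>q}\widehat F(S)^2\le\frac{W_1}{q},\qquad\sum_{S\ni z,\ |S|\le q}\widehat F(S)^2\le3^q\,\mathrm{Inf}_z^{3/2}.$$
The first bound follows from $\sum_S|S|\widehat F(S)^2=\sum_z\mathrm{Inf}_z$. The second follows from hypercontractivity (O'Donnell, 2014, Chapter 9), which also holds for countably many bits.

Take $q=\lceil2W_1/\varepsilon\rceil$ and $\tau=9^{-q}(\varepsilon/2W_1)^2$, and let $J=\{z:\mathrm{Inf}_z\ge\tau\}$. Then
$$\|F-\mathbb E(F\mid\xi_J)\|_2^2\le W_1/q+3^q\tau^{1/2}W_1\le\varepsilon.$$
So the sign of $\mathbb E(F\mid\xi_J)$ differs from $F$ with probability at most $\varepsilon$. Let $g_i$ be its $\{0,1\}$-valued version.

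The function $g_i$ reads at most $W_1/\tau$ bits, all at lags $s$ with $W\rho^s\ge\tau$. At most $2r/\tau$ shocks have $\kappa_k\ge\tau/2$. By D2, a bit of any other shock is read at most $2W/\tau$ times. It remains to take $m\ge2W_1/\tau$ with $W\rho^m<\tau$. ∎

## Appendix B. Proofs of main theorems in Section 5

### B.1 Proof of Theorem 1

Constants in this proof depend only on $(W,\rho,\varepsilon)$. Let $Y$ be the process of Proposition 2. Denote its law by $Q^\circ$, its windows by $y_j^\circ$ and their common bits by $a_j^\circ$. Note that $\bar d(P,Q^\circ)\le\varepsilon$.

**Step 1: the true approximation satisfies F1–F3.**

*Requirement F1.* Fix $v$ and put $E_j=1\{Z_{j,v}\ne y^\circ_{j,v}\}$, so that $\mathbb EE_j\le\varepsilon$. This is a stationary causal function of the independent stretches of shocks. By D1 and the Efron–Stein inequality, resampling stretch $0$ changes $E_j$ with probability at most $W_1\rho^j$. Lemma 1 and a union bound show that F1 fails with probability at most $\ell d\exp\{-cn_1/(\log n_1)^2\}$.

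*Requirement F2.* We have $|\mathcal A|\le Ce^{Cr}$ and $s_0\le C(1+r)$. The logarithm of the number of events involved in F2 is at most
$$|\mathcal A|2^{s_0}+s_0\log(\ell d+1)\le Ce^{Cr}\log d.$$
The pairs $(a_j^\circ,y_j^\circ)$ are i.i.d. By Hoeffding's inequality, F2 fails with probability at most $2\exp(Ce^{Cr}\log d-2\varepsilon^2n_1)$.

*Requirement F3.* A simple law on $s$ coordinates uses at most $ms$ bits, so there are at most $\{2^{2^m}(ms)^m\}^s$ such laws. Since $s\le\ell d$,
$$|\mathcal F_s|\le(B\ell d)^s\{2^{2^m}(ms)^m\}^{2s}\le d^{Cs}.$$
Fix $f\in\mathcal F_s$ and condition on the common bits. The weights attached to $f$ sum to one and are at most $B/s$. Flipping a private bit $z$ changes $f$ by at most $c_z$, the total weight of the coordinates that read $z$. As $c_z\le mB/s$ and $\sum_zc_z\le m$, we get $\sum_zc_z^2\le m^2B/s$.

By McDiarmid's inequality, each summand in F3 has mean at most $2\exp\{-2\varepsilon^2s/(m^2B)\}\le\eta/2$ when $s>s_1$. Applying that inequality again, now to the average over all windows, shows that F3 fails with probability at most
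$$\sum_{s>s_1}d^{Cs}\exp\Big(-\frac{\eta^2sn_1}{2m^2B}\Big).$$

Since $\eta^{-1}\le Ce^{Cr}$, the three failure probabilities sum to at most $\alpha$ under condition (i).

**Step 2: separation of scales.** The rest of the argument for (i) is deterministic. Let $(Q,a_j,y_j)$ and $(Q',a_j',y_j')$ both satisfy F1–F3. By F1,
$$n_1^{-1}\sum_j1\{y_{j,v}\ne y'_{j,v}\}\le4\varepsilon\qquad\text{for every }v.\tag{3}$$
Fix a probability vector $w$ on $I$. We delete three sets of coordinates, each of weight at most $\varepsilon$.

First, group the coordinates of positive weight into levels $\{v:\theta^{l+1}<w_v\le\theta^l\}$, $l\ge0$. Delete the lightest residue class of levels modulo $\lceil1/\varepsilon\rceil$. The remaining runs of consecutive levels are called *blocks*, and we order them by decreasing weights. Within a block, weights differ by a factor of at most $B$. Every weight in a later block is less than $\theta$ times every weight in an earlier one.

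Second, call two coordinates neighbors if they share a private bit in $Q$ or in $Q'$. Each coordinate has at most $2m^2$ neighbors. Delete every coordinate that has a neighbor in an earlier block. Charging its weight to that neighbor shows that the loss is at most $2m^2\theta=\varepsilon$.

Third, call a block *small* if it now has at most $s_1$ coordinates. From the small blocks, delete the coordinates of weight below $\varepsilon/(2s_1)$. The first affected block loses at most $\varepsilon/2$, and this bound shrinks by a factor $\theta$ for each later one. The total loss is at most $\varepsilon$.

Let $S_0$ be what remains of the small blocks, so that $|S_0|\le s_0$. Let $S_1,S_2,\dots$ be the other blocks. By the second deletion, the restrictions to $S_0,S_1,\dots$ are independent under every $Q_a$ and every $Q'_{a'}$.

**Step 3: comparison on a large block.** Fix $b\ge1$. For $v\in S_b$, put $u_v=\lceil w_v/\min_{S_b}w\rceil\in[B]$ and $\bar w=u/\sum_vu_v$. Then $w_v\le2w(S_b)\bar w_v$.

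Let $f_{a,a'}\in\mathcal F_{|S_b|}$ be the potential for $\bar w$ and the marginals of $Q_a$ and $Q'_{a'}$ on $S_b$. For $f=f_{a_j,a'_j}$,
$$T_{\bar w}(Q_{a_j},Q'_{a'_j})\le|Q_{a_j}f-f(y_j)|+\|y_j-y_j'\|_{\bar w}+|f(y_j')-Q'_{a_j'}f|.$$
The first term is at most $\varepsilon+\sum_{a,a'}\big(|f_{a,a'}(y_j)-Q_{a_j}f_{a,a'}|-\varepsilon\big)_+$, and similarly for the third. Hence F3 and (3) give
$$n_1^{-1}\sum_jT_{\bar w}(Q_{a_j},Q'_{a'_j})\le2\varepsilon+2|\mathcal A|^2\eta+4\varepsilon=8\varepsilon.\tag{4}$$

**Step 4: construction of a coupling.** Draw $j$ uniformly from $[n_1]$. By F2, we can construct $(a,y_{S_0})$ and $(a',y'_{S_0})$ with their exact laws under $Q$ and $Q'$, so that they equal $(a_j,y_{j,S_0})$ and $(a'_j,y'_{j,S_0})$ outside an event of probability $2\varepsilon$.

Given these variables, couple the marginals of $Q_a$ and $Q'_{a'}$ optimally on each $S_b$, independently over $b\ge1$. The independence found in Step 2 ensures that both sides have the correct law on $\bigcup_{b\ge0}S_b$. Complete both windows from their conditional laws. By (3) and (4), the window laws satisfy
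$$T_w(Q,Q')\le3\varepsilon+2\varepsilon+4\varepsilon\,w(S_0)+16\varepsilon\sum_{b\ge1}w(S_b)\le21\varepsilon.$$
This holds for every $w$, so Lemma 2 gives $\bar d(Q,Q')\le22\varepsilon$. Taking $Q=\widehat P$ and $Q'=Q^\circ$ proves (i).

**Step 5: Algorithm 2.** There are at most $d^{Cd}$ laws of $m$-local processes, so $\log|\mathcal F|\le Cd\log d$. Under condition (ii), Step 1 and Hoeffding's inequality show that, with probability at least $1-\alpha$, the windows $y_j^\circ$ satisfy F1 and
$$\max_{f\in\mathcal F}\Big|Q^\circ f-n_1^{-1}\sum_jf(y_j^\circ)\Big|\le\varepsilon.$$
The criterion of Algorithm 2 is then at most $3\varepsilon$ at $Q^\circ$, and hence also at $\widehat P$. The potential of this pair gives $\max_wT_w(\widehat P,Q^\circ)\le6\varepsilon$. By Lemma 2, $\bar d(\widehat P,P)\le8\varepsilon$. ∎

### B.2 Proof of Theorem 2

**(i)** Let $P_0$ make all entries independent fair bits. Let $P_i$ do the same, except that series $i$ is identically zero. These laws belong to the class, and $\bar d(P_0,P_i)\ge1/2$.

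Under $P_0$, the $d$ likelihood ratios are independent with variance $2^n-1$. If $2^n\le d/4$, the total variation distance between the sample laws under $P_0$ and $d^{-1}\sum_iP_i$ is therefore at most $1/4$. An estimator as in Definition 2 would give a test whose two error probabilities sum to at most $1/2$, which is impossible.

**(ii)** Choose $\beta\in(0,1/2)$ with $\operatorname{ent}(\beta)\le\nu/4$. Put
$$M=\lfloor(1-\nu/2)\min(r,\log_2d)\rfloor,\qquad t_0=\lceil(1-\beta)M\rceil,\qquad\mathcal U=\{0,1\}^M.$$
The unknown parameter is a table $\sigma\in\{0,1\}^{\mathcal U}$. We arrange that an observation with common bits $u$ reveals only entries of $\sigma$ near $u$, while changing $\sigma_u$ moves it by a constant distance.

**Step 1: encoding the table.** Take a field of characteristic two with more than $M$ and at most $2M$ elements, and fix distinct nonzero elements $\omega_1,\dots,\omega_M$. Let $p=(p_c)_{c\in\mathcal U}$ be a family of polynomials of degree less than $t_0$.

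For $j\in[M]$ and $b\in\{0,1\}$, write the list $(p_c(\omega_j):c_j=b)$ in bits, using a basis of the field over $\mathbb F_2$. Encode it by the code of Lemma 5(a), which has relative distance $\delta_0$. Call the result *segment* $(j,b)$, and let $L_1$ be its length. All segments together form a word $E(p)$ of length $L=2ML_1$, and the map $E$ is $\mathbb F_2$-linear. Define
$$\mathcal C=\{E(p):p_c(0)=0\text{ for all }c\},\qquad\lambda_\sigma=E(p^\sigma),$$
where $p^\sigma_c$ is the constant polynomial $\sigma_c$.

Membership in $\mathcal C$ can be checked by re-encoding the systematic part of each segment and verifying the linear interpolation conditions for each $c$. This takes $2^MM^{O(1)}$ XOR gates. Apply Lemma 4 with $\gamma=\beta\delta_0/5$. It provides constants $q,\gamma'$ and at most $2^{M+o(M)}$ linear forms in variables $(v,\pi)$.

**Step 2: the observed vector.** Let $u$ be uniform on $\mathcal U$. Consider three lists:

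- (a) the bits $u_1,\dots,u_M$;
- (b) for each $j$, the entries of segment $(j,u_j)$ of $v+\lambda_\sigma$;
- (c) the values of the linear forms.

Let $D$ be the larger of the lengths of (b) and (c). Repeat the shorter list a whole number of times, so that both lengths lie in $[D,2D]$.

We now apply the degree reduction of Papadimitriou and Yannakakis (1991). Replace every occurrence of a variable of $(v,\pi)$ by its own independent fair bit, called a *copy*. An entry of (b) uses two copies, one for each value of $u_j$. On the copies of each variable, place a graph from Lemma 5(c), and add a fourth list:

- (d) for every edge, the sum of its two endpoints.

Let $\mu_{u,\sigma}$ be the law of the four lists given $u$. Lists (b)–(d) have at most $C_1D$ entries in total, where $C_1\ge1$ depends only on $\nu$. Since $D\le2^{M+o(M)}$, there are at most $d$ coordinates when $M_0$ is large. Pad with zeros, and draw the vectors independently over time.

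Each coordinate reads at most $\max(q,3)$ bits, of which at most one belongs to $u$. Each copy is read by boundedly many coordinates. Give $\kappa_k=1$ to the $M\le r$ bits of $u$. The resulting law $P_\sigma$ lies in $\mathcal P_d(W_0,\rho,r)$ for a constant $W_0=W_0(\nu)$.

**Step 3: an observation reveals little.** Let $K(u)$ be the set of $c$ that agree with $u$ in at least $t_0$ places. Then $|K(u)|\le2^{\operatorname{ent}(\beta)M}$.

Suppose that $\sigma=\sigma'$ on $K(u)$. For $c\in K(u)$, take $p_c=0$. For every other $c$, choose $p_c$ of degree less than $t_0$ with
$$p_c(0)=0,\qquad p_c(\omega_j)=\sigma_c+\sigma'_c\quad\text{whenever }c_j=u_j.$$
This is possible because there are at most $t_0$ conditions. The word $E(p)\in\mathcal C$ agrees with $\lambda_\sigma+\lambda_{\sigma'}$ on every segment $(j,u_j)$.

Choose $\pi$ so that all forms vanish at $(E(p),\pi)$, and add to each copy the corresponding entry of this vector. This preserves the uniform law of the copies and leaves (c) and (d) unchanged. It turns list (b) for $\sigma$ into list (b) for $\sigma'$. Hence $\mu_{u,\sigma}=\mu_{u,\sigma'}$.

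**Step 4: separation.** Put $\gamma_1=\min(\gamma,\gamma'/2)$. Suppose that $\sigma_u\ne\sigma'_u$, and take $x$ and $x'$ in the supports of $\mu_{u,\sigma}$ and $\mu_{u',\sigma'}$. Assume, for a contradiction, that they differ in fewer than $\gamma_1M$ entries of (a) and in fewer than $\gamma_1D$ other entries.

Add the two vectors of copies that generate $x$ and $x'$. Give each variable the majority value of this sum over its copies, and call the result $(v,\pi)$. By edge expansion and list (d), fewer than $\gamma_1D$ copies differ from their majority. Each copy occurs in only one entry of (b) or (c). This has two consequences.

- The fraction of forms that are nonzero at $(v,\pi)$ is below $2\gamma_1\le\gamma'$. So $v$ differs from some $E(p)\in\mathcal C$ in at most $2\gamma ML_1$ places.
- On the segments $(j,u_j)$ with $u_j=u_j'$, the word $v+\lambda_\sigma+\lambda_{\sigma'}$ has fewer than $2\gamma_1ML_1$ nonzero entries.

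Thus $E(p+p^\sigma+p^{\sigma'})$ has fewer than $4\gamma ML_1$ nonzero entries on these segments. A nonzero segment has at least $\delta_0L_1$ of them. Segment $(j,u_j)$ therefore vanishes for more than $(1-\gamma_1-4\gamma/\delta_0)M\ge(1-\beta)M$ indices $j$.

Each such segment encodes, among other values, the value of $p_u+\sigma_u+\sigma'_u$ at $\omega_j$. This polynomial has degree less than $t_0$ and at least $t_0$ roots, so it is zero. But its value at $0$ is $\sigma_u+\sigma'_u=1$, a contradiction.

Let $w$ spread mass $1/2$ evenly over (a) and mass $1/2$ evenly over (b)–(d). We have shown that $\|x-x'\|_w\ge\gamma_1/(2C_1)$.

**Step 5: conclusion.** Lemma 3 applies whenever $n\le2^{(1-\nu/4)M-1}$. For large $M_0$, this range includes every $n\le\min(2^r,d)^{1-\nu}$. Any $\varepsilon_0<\gamma_1/(8C_1)$ completes the proof. ∎

### B.3 Proof of Theorem 3

The empirical marginal has expected total variation error at most $\frac12(2^d/n)^{1/2}$. Using it as the marginal of an i.i.d. sequence and applying Markov's inequality gives the upper bound.

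For the lower bound, work with $d_1=6\lfloor d/6\rfloor$ coordinates, and let the others be isolated independent fair bits. Take $H$ and $\delta_1$ from Lemma 5(b). Join two coordinates if they occur in the same row of $H$. Add the edges of a graph from Lemma 5(d), so that any two disjoint sets of size at least $\delta_1d_1$ are adjacent. The resulting graph $G$ has bounded degree.

Let $z$ be uniform on $\mathbb F_2^{d_1/2}$. We claim that
$$X=\Lambda+H^\top z$$
has dependency graph $G$ for *every* random vector $\Lambda$ independent of $z$.

Put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Averaging over $z$ shows that $\mathbb E\chi_S(X)=0$ unless $H1_S=0$. Let $S$ and $S'$ be nonempty, disjoint and nonadjacent. The vectors $1_S$ and $1_{S'}$ cannot both lie in $\ker H$, because both sets would then have size at least $\delta_1d_1$. No row of $H$ meets both sets, so $1_{S\cup S'}$ does not lie in $\ker H$ either. Therefore
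$$\mathbb E\,\chi_S(X)\chi_{S'}(X)=0=\mathbb E\chi_S(X)\;\mathbb E\chi_{S'}(X).$$
Characters span all functions, which proves the claim.

The row space of $H$ has at most $2^{d_1/2}$ elements. A ball of radius $d_1/20$ has at most $2^{0.29d_1}$ elements. A greedy choice therefore gives at least $2^{0.21d_1}$ cosets of the row space whose mutual distances exceed $d_1/20$.

For large $d$, label $2R$ of these cosets by $[R]\times\{0,1\}$, where $R=\lceil2^{d/5+1}\rceil$. For $u\in[R]$, let $\mu_{u,\sigma}$ be uniform on coset $(u,\sigma_u)$. By the claim, all the mixtures over $u$ define laws in $\mathcal M(G)$. Lemma 3, with $K(u)=\{u\}$ and $\gamma=1/20$, gives the lower bound.

A single coset defines a process in $\mathcal P_d(6,\rho,0)$. Its nontrivial characters on fewer than $\delta_1d_1$ coordinates have mean zero, which proves Remark 3. ∎

## Appendix C. Some useful lemmas

**Lemma 1 (Zhang, 2021, Theorem 2.1).** *Let $E_j=h(\zeta_j,\zeta_{j-1},\dots)$ with i.i.d. $\zeta_j$ and $|E_j|\le1$. Let $E_j^*$ result from replacing $\zeta_0$ by an independent copy. If $\|E_j-E_j^*\|_2\le K\varrho^j$ for all $j\ge0$, with $\varrho<1$, then there is $C=C(K,\varrho)$ such that, for $n\ge C$ and $x>0$,*
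$$\mathbb P\Big\{\sum_{j\le n}(E_j-\mathbb EE_j)\ge x\Big\}\le\exp\Big(-\frac{x^2}{C\{n+x(\log n)^2\}}\Big).$$

**Lemma 2.** *If $Q$ and $Q'$ are $m$-local and their window laws satisfy $\max_wT_w(Q,Q')\le e$, then $\bar d(Q,Q')\le e+m/(\ell+m)$.*

*Proof.* By the minimax theorem, a single coupling of the two window laws has disagreement probability at most $e$ at every coordinate. Use independent copies of it for all windows. This is legitimate because the windows are independent under each process. Fill in the gaps of each process from its conditional law given all its windows, independently for the two processes. The resulting coupling is invariant under a shift by $\ell+m$. A uniform random shift makes it stationary, and time zero falls in a gap with probability $m/(\ell+m)$. ∎

**Lemma 3.** *Let $\mathcal U$ be finite. For $\sigma\in\{0,1\}^{\mathcal U}$, let $P_\sigma$ be the i.i.d. law with marginal $|\mathcal U|^{-1}\sum_u\mu_{u,\sigma}$. Suppose that:*

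*(a) $\mu_{u,\sigma}$ depends only on the restriction of $\sigma$ to a set $K(u)$ of size at most $|\mathcal U|/(2n)$;*

*(b) for some fixed $w$, whenever $\sigma_u\ne\sigma'_u$, the support of $\mu_{u,\sigma}$ is at $w$-distance at least $\gamma$ from the support of every $\mu_{u',\sigma'}$.*

*Then every estimator based on $n$ observations satisfies $\mathbb P\{\bar d(\widehat P,P_\sigma)\ge\gamma/4\}\ge1/2$ for some $\sigma$.*

*Proof.* Draw $\sigma$ uniformly, and let $u_1,\dots,u_n$ be the mixture labels of the observations. Obtain $\sigma'$ by flipping $\sigma$ outside $\bigcup_tK(u_t)$. By (a), the pair (data, $\sigma'$) has the same law as (data, $\sigma$). The two tables differ on at least half of $\mathcal U$, so (b) gives $\bar d(P_\sigma,P_{\sigma'})\ge\gamma/2$. The estimate is therefore at distance at least $\gamma/4$ from one of the two laws. These two events have equal probability, and averaging over $\sigma$ finishes the proof. ∎

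**Lemma 4 (Linear proofs of proximity; Ben-Sasson et al., 2006, Sections 3 and 8.4).** *For every $\gamma>0$ there are $q\in\mathbb N$ and $\gamma'>0$ with the following property. Let $\mathcal C\subseteq\mathbb F_2^L$ be the kernel of a linear map computed by at most $T$ two-input XOR gates, where $T\ge L$ is large. Then there is a list of at most $T^{1+o(1)}$ linear forms in $v\in\mathbb F_2^L$ and auxiliary variables $\pi$, each involving at most $q$ variables, such that:*

*(a) for every $v\in\mathcal C$, some $\pi$ makes all forms vanish;*

*(b) if less than a fraction $\gamma'$ of the forms are nonzero at $(v,\pi)$, then $v$ differs from an element of $\mathcal C$ in at most $\gamma L$ places.*

The cited work gives a nonadaptive verifier with constantly many queries, $(1+o(1))\log_2T$ random bits and perfect completeness. It rejects every $\gamma$-far word with constant probability, and for linear circuits its honest proof is linear in $v$. To obtain the stated form, fix a random string and project the honest pairs $(v,\pi)$ onto the queried positions. List $q$ forms, repeated or zero if necessary, that define this subspace. Whenever the verifier rejects, one of them is nonzero.

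**Lemma 5 (Codes and expanders).**

*(a) (Spielman, 1996.) For an absolute $\delta_0\in(0,1)$ and every $k$, there is a systematic binary linear code of dimension $k$, length $O(k)$ and relative distance at least $\delta_0$ that can be encoded with $O(k)$ XOR gates.*

*(b) (Gallager, 1963.) For an absolute $\delta_1>0$ and every large multiple $d_1$ of $6$, there is a binary $(d_1/2)\times d_1$ matrix $H$, with at most six ones per row and three per column, whose nonzero kernel vectors have weight at least $\delta_1d_1$.*

*(c) (See Hoory et al., 2006.) On every finite vertex set there is a multigraph, of degree bounded by an absolute constant, in which every set $S$ of at most half the vertices has at least $|S|$ outgoing edges.*

*(d) (See Hoory et al., 2006.) For every $\delta>0$ and every large $d_1$, there is a graph on $d_1$ vertices, of degree bounded in terms of $\delta$, with an edge between any two disjoint sets of size at least $\delta d_1$.*
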